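# Align & Amplify: Sharp Limits on Class Recovery by Idealized Representation Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time *representation alignment* (REPA) steers a diffusion sampler along the gradient of the cosine between a learned head and proxy features of the unknown image. Its existing guarantees improve as the errors of the head and the proxy shrink. We study what the method achieves when both errors vanish. We use the continuous-time reverse SDE with the exact score and no likelihood term. The data have $K$ equally likely classes, whose unit features have pairwise cosine $\gamma\in[0,1/2]$. With $\rho^2=\gamma+(1-\gamma)/K$, the least guidance strength that recovers every class with high constant probability, on the most favourable prior and for large $K$, has order

$$\Lambda=\rho^{-1}\log\bigl(1+\sqrt{K\rho^3}\bigr).$$

The lower bound holds for every boundedly supported prior and every guidance schedule. A matching prior is constructed for each strength above a constant multiple of $\Lambda$. The threshold is $K^{1/4}$ for orthogonal features, rises to $K^{1/3}$ at $\gamma=K^{-2/3}$, and falls to $\log K$ for constant $\gamma>0$. The tilted distribution that motivates the method needs only $\log K$ throughout. We also give a hierarchical prior with orthogonal features on which the exact proxy needs strength $\Omega(\sqrt K)$, while a proxy almost orthogonal to the truth needs only $O(\sqrt{\log K}\log\log K)$.

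## 1 Introduction

Diffusion models are widely used as priors for inverse problems, where information about the unknown image enters as an extra drift during sampling [4]. One recent source of such a drift is the REPA head, which is trained to predict the features of a visual encoder from a noisy image [2]. Sfountouris, Daras and Giampouras [1] differentiate the cosine between this prediction and *proxy* features of the unknown image. They add the gradient to existing solvers with a strength $\lambda$, and report consistent perceptual gains.

Their analysis has three parts. The update is motivated by tilting the sampling distribution with the exponential of the cosine. Their Proposition 4.3 bounds a feature discrepancy in terms of the alignment achieved. Their Proposition 4.4 shows that, under conditions on the Jacobians, one update contracts toward the clean state if it starts nearby. Both propositions carry two error terms: ApproxErr, the squared error of the proxy, and MisREPA, the squared error of the head on clean images.

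Neither proposition says whether the sampler ever achieves high alignment or comes near the truth. The tilt suggests that it does so cheaply, since it selects one of $K$ classes once $\lambda$ is of order $\log K$. We therefore ask:

> *With an exact score, an optimal head and an exact proxy, how strong must alignment be to bring the sampler to the right class?*

**Contributions.** All results concern the continuous-time reverse SDE with an optimal head.

- We bound the effect of the proxy on the sampler for any boundedly supported prior and any unit-norm encoder whose feature averages stay away from zero (Proposition 4.2). For $K$ equiangular classes, recovery with the exact proxy needs $\lambda\gtrsim\Lambda$ (Theorem 4.3).
- We construct priors on which strength $O(\Lambda)$ recovers every class (Theorem 4.5). The lower bound is thus sharp up to constants, uniformly in $\gamma\in[0,1/2]$.
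- For orthogonal features, we extend the lower bound to exact posterior samplers whose measurement leaves the class sufficiently uncertain (Corollary 4.4).
- We show that minimizing ApproxErr can be the wrong goal. On a hierarchical prior, a fixed linear distortion of orthogonal features reduces the required strength exponentially (Proposition 5.1).

## 2 Related Work

### 2.1 Diffusion Models

Let $X\sim p$ have bounded support in $\mathbb R^d$, and let $x_t=\alpha_tX+\sigma_t\varepsilon$. We use the coordinates $s=\alpha_t^2/\sigma_t^2$ and $Z_s=\alpha_tx_t/\sigma_t^2$ of stochastic localization [5, 6]. The law of $X$ given $Z_s=z$ is

$$p_{s,z}(dx)\propto e^{\langle z,x\rangle-s|x|^2/2}\,p(dx).$$

Write $\hat x(s,z)$ for its mean. The standard reverse SDE becomes

$$dZ_s=\hat x(s,Z_s)\,ds+dB_s,\qquad Z_0=0. \tag{1}$$

Its solution has the law of $sX$ plus an independent Brownian motion, and the generated image is $\lim_s Z_s/s$. Posterior expectations are martingales along (1); see [7] for a recent treatment of class probabilities. Adding a vector field to the score adds the same field to the drift in (1).

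### 2.2 Diffusion Models with Representation Guidance

REPA was introduced as a training loss [2]. Its head has since been used at inference time for inverse problems [1], for conditioning on visual features [3], and for improving generation [8].

Besides [1], the closest work is REPA-G [3]. Its authors characterize the optimal head, observe that guidance need not sample the tilted distribution, and give assumptions under which it does. We quantify the gap for all priors in a class model.

### 2.3 Theory of Guided Sampling

Classifier guidance has been analysed for particular mixtures [9, 10]. For general data, guidance by the logarithm of a conditional expected reward improves that reward [11]. The gradient of the expected reward itself is the first-order approximation to a small tilt [12]. Dandapanthula and Boffi [13] study the bias of reward guidance relative to exact tilting. The computational complexity of posterior sampling and tilting is studied in [14, 15].

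The REPA objective differs from these because the conditional mean is *normalized*. We know of no earlier bound on the strength this objective needs that holds for all priors.

Our tools are classical. We compare samplers by Girsanov's theorem, as in [16]. We describe priors by successive splittings of a belief, as in information design [17, 18]. The probability of a binary split is a scale-function formula of the kind Kimura used for fixation [19], and its multiway version is the exit rule of a Walsh diffusion [20]. The construction also uses a sequential test [21] and proportional betting [22].

## 3 Proposed Approach

Let $f$ be a unit-norm feature map, and put

$$m(s,z)=\int f\,dp_{s,z},\qquad g=\frac{m}{|m|},\qquad \Phi_c=\langle c,g\rangle .$$

By Cauchy–Schwarz, $g$ maximizes the expected cosine with $f(X)$ given $Z_s$. It is therefore the optimal REPA head. Guidance toward a proxy $c$ gives

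$$dZ_s=\bigl[\hat x(s,Z_s)+\lambda_s\nabla\Phi_c(s,Z_s)\bigr]ds+dB_s,\qquad Z_0=0. \tag{2}$$

Let $Q_c$ be the law of this process and $\hat X=\lim_s Z_s/s$ its output (see Appendix A.1). The lower bounds in Section 4 allow any measurable schedule $\lambda_s\in[0,\lambda]$. All constructions use $\lambda_s=\lambda$.

**On the class model.** Each image belongs to one of $K\ge2$ classes of equal mass, and $f=f_i$ on class $i$. The $f_i$ are unit vectors with $\langle f_i,f_l\rangle=\gamma\in[0,1/2]$ for $i\ne l$. For a probability vector $\pi$ on the classes, write

$$m(\pi)=\sum_i\pi_if_i,\qquad a_i(\pi)=\langle f_i,m(\pi)\rangle=\gamma+(1-\gamma)\pi_i,$$

$$r(\pi)^2=|m(\pi)|^2=\gamma+(1-\gamma)|\pi|^2 .$$

The objective depends only on the class posterior: $\Phi_c(\pi)=\langle c,m(\pi)\rangle/r(\pi)$. We abbreviate $\Phi_j=\Phi_{f_j}=a_j/r$. The minimum of $r$ is $\rho=\sqrt{\gamma+(1-\gamma)/K}$.

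If the truth has class $j$ and $c=f_j$, then ApproxErr is zero. So is MisREPA, since the optimal head equals $f$ on clean images. As in Proposition 4.4 of [1], we study the alignment term on its own. Corollary 4.4 restores the likelihood.

**On designing priors.** A prior with widely separated length scales reveals its class gradually. We describe this by a *plan*: a rooted tree, possibly infinite, whose nodes carry probability vectors. The root is uniform and the leaves are point masses $e_i$. Each internal node has a finite *split* $\pi=\sum_l\mu_l\pi^l$ into its children, with positive weights summing to one.

The *$c$-walk* on a plan moves from $\pi$ to $\pi^l$ with probability proportional to $\mu_lG(\pi,\pi^l)$, where

$$G(\pi,\pi')=\left(\int_0^1e^{-2\lambda[\Phi_c(\pi+t(\pi'-\pi))-\Phi_c(\pi)]}\,dt\right)^{-1}. \tag{3}$$

For a binary split $\pi=\mu\pi^++(1-\mu)\pi^-$, a change of variables gives

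$$\Pr(\pi^+)=\frac{\int_0^\mu e^{-2\lambda\Phi_c(q\pi^++(1-q)\pi^-)}\,dq}{\int_0^1e^{-2\lambda\Phi_c(q\pi^++(1-q)\pi^-)}\,dq}. \tag{4}$$

**Lemma 3.1 (Plans are realized by priors).** *Fix $\lambda$, a plan, finitely many proxies and $\xi>0$. There is a finitely supported prior in the class model with the following property. For each of these proxies $c$ and each class $i$, the sampler (2) outputs class $i$ with probability at least $\Pr(\text{the $c$-walk ends at }e_i)-\xi$.*

**On exploiting the normalization.** Suppose the posterior of one wrong class rises briefly. We call this an *alarm*. An alarm increases $r$ and so lowers the cosine $a_j/r$. Guidance therefore makes alarms slightly rarer, by an amount proportional to $a_j$.

A plan can use this effect twice. Counting alarms reveals whether the target lies in a given set. Coupling alarms to small shifts of the posterior then moves mass into that set.

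Let $u_S$ be uniform on a set $S$ of $k$ classes. For a small absolute constant $\theta$, set

$$R=r(u_S),\quad k'=\Bigl\lfloor\frac1{2R^2}\Bigr\rfloor,\quad b=\lambda R,\quad \sigma=\frac{\theta}{1+b},\quad \beta=b\sigma,\quad h=R\sqrt\sigma . \tag{5}$$

For $A\subset S$ with $|A|=k'$, let $\pi^\tau=(1-\tau)u_S+\tau u_A$. A *coin* at $\tau$ with signed stake $\delta$ is the split

$$\pi^\tau=\tfrac12\pi^{\tau+\delta}+\tfrac12\sum_i\pi_i^{\tau-\delta}\bigl[(1-h)\pi^{\tau-\delta}+he_i\bigr]. \tag{6}$$

Terms of zero weight are omitted. The first child is *quiet*. The bracketed child is *alarm $i$*, and it is split at once into $\pi^{\tau-\delta}$ and the leaf $e_i$.

> **Algorithm 1: one stage of the plan**, starting at $u_S$, with tolerance $\xi$
>
> 1. **Draw.** Split $u_S$, with equal weights, into the vectors $\pi^{1/2}$ for all $A\subset S$ of size $k'$.
> 2. **Test.** Toss blocks of $\lceil(600/\beta)^2\rceil$ coins at $\tau=1/2$ with stake zero. The alarm count of each block gives a verdict, "in" or "out" (Appendix A.3). Start a counter at $0$, adding $1$ for "in" and subtracting $1$ for "out". Reject $A$ at $-1$. Accept $A$ at $\lceil\log_3(k/(k'\xi))\rceil$.
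> 3. **Steer.** The goal is $\tau=1$ after acceptance and $\tau=0$ after rejection. While the distance $\Delta$ to the goal is positive, toss a coin whose quiet outcome moves toward the goal. Use $|\delta|=\min\{\Delta,\epsilon(3/4-\Delta)\}$, where $\epsilon=\min\{\beta/600,\theta\sigma\}$.
> 4. After rejection, return to step 1. After acceptance, end at $u_A$.

Algorithm 1 specifies a data distribution and makes no reference to the target class. The sampler is always (2).

## 4 Theoretical Results

We first bound the effect of the proxy for a general encoder. We then specialize to the class model and show that the resulting bound is attained.

**Definition 4.1 (Recovery probability and critical strength).** In the class model, let $\mathrm{Rec}_j=Q_{f_j}(\hat X\text{ has class }j)$, and let $\mathrm{Rec}$ be its average over $j$. Define

$$\Lambda=\rho^{-1}\log\bigl(1+\sqrt{K\rho^3}\bigr).$$

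The expected alignment of the output with the truth is $\gamma+(1-\gamma)\mathrm{Rec}$. This is the quantity on the left side of Proposition 4.3 of [1].

**A Limit on the Influence of the Proxy.**

**Proposition 4.2.** *Let $p$ have bounded support. Let $f$ be any unit-norm feature map whose range has convex hull at distance at least $\rho>0$ from the origin. Let $\bar c$ satisfy $\langle\bar c,f(x)\rangle=\kappa\ge0$ for all $x$; the choice $\bar c=0$ always qualifies. For a random unit proxy $c$, put $v=\|\mathbb E(c-\bar c)(c-\bar c)^\top\|_{\rm op}$. Then every schedule in $[0,\lambda]$ satisfies*

$$\mathbb E_c\,\mathrm{KL}(Q_{\bar c}\,\|\,Q_c)\le\frac{\lambda^2v}{\rho}\,e^{2\lambda\kappa/\rho}.$$

*When $\bar c=0$, the same bound holds for the average of the cosines over any number of patches, if the same $\rho$ and $v$ are valid bounds for every patch.*

The proof is in Appendix A.1. Its main observation is that fluctuations in the direction of $m$ force its length to grow, and the length cannot exceed one.

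**Theorem 4.3 (Lower bound).** *In the class model, every boundedly supported prior, in any dimension, and every schedule in $[0,\lambda]$ satisfy*

$$\sqrt{\mathrm{Rec}}\le\frac1{\sqrt K}+\frac{\lambda e^{\lambda\rho}}{\sqrt{K\rho}} .$$

*In particular, if $\lambda\le\eta\Lambda$ with $\eta\le1/2$, then $\mathrm{Rec}\le(K^{-1/2}+\eta)^2$.*

By comparison, the tilt $p(dx)e^{\lambda\langle f_j,f(x)\rangle}$ gives class $j$ probability $1/(1+(K-1)e^{-\lambda(1-\gamma)})$. Take orthogonal features and $2\log K\le\lambda=o(K^{1/4})$. The total variation distance between the tilt and the output law, averaged over $j$, then tends to one for *every* sequence of priors.

**Corollary 4.4 (Measurements).** *In the class model with $\gamma=0$ and bounded support, let $y$ be any measurement of $x^*\sim p$ such that $\Pr(\text{class }j\mid y)\le p_{\max}$ for all $j$, almost surely. In (2), replace $\hat x$ by the exact denoiser of $p(\cdot\mid y)$, keep the pretrained head, and use $c=f(x^*)$. The output has the class of $x^*$ with probability at most $p_{\max}(1+\lambda K^{1/4})^2$.*

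**A Prior That Attains the Limit.**

**Theorem 4.5 (Matching construction).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds. For all $K\ge2$, $\gamma\in[0,1/2]$ and $\lambda\ge C_\eta\Lambda$, there is a finitely supported prior in the class model on which constant strength $\lambda$ gives $\mathrm{Rec}_j\ge1-\eta$ for every $j$.*

The proof is in Appendices A.2–A.4. The prior depends on $K,\gamma,\lambda,\eta$, but not on $j$. For large $K$, the two theorems determine the least strength at which some prior allows recovery with probability $0.9$:

| Cosine between classes | Order of the least REPA strength | Exact tilt |
|---|---|---|
| $0\le\gamma\le1/K$ | $K^{1/4}$ | $\log K$ |
| $1/K\le\gamma\le K^{-2/3}$ | $K^{1/2}\gamma^{1/4}$ | $\log K$ |
| $\gamma=K^{-2/3}$ | $K^{1/3}$ | $\log K$ |
| $\gamma=K^{-a}$, fixed $0<a<2/3$ | $K^{a/2}\log K$ | $\log K$ |
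| fixed $0<\gamma\le1/2$ | $\log K$ | $\log K$ |

The dependence on $\gamma$ reflects two competing effects. A component shared by all features enlarges the denominator of the cosine, which weakens the gradient that distinguishes classes. It also gives the undecided state the score $\rho$, above the score $\gamma$ of a wrong class. Once $\lambda\rho$ is large, this second effect blocks wrong commitments, and a prior that offers each class repeatedly can wait for the right one.

## 5 An Example: The Exact Proxy Is Not the Best Proxy

Theorem 4.5 concerns the most favourable prior. A simple coarse-to-fine prior can need much more guidance.

Let $K=2^L$, and let $p_M$ be uniform on the points $(M^{-1}\omega_1,\dots,M^{-L}\omega_L)$ with $\omega\in\{\pm1\}^L$. Each point is its own class.

**Proposition 5.1.** *Fix $K$, $\gamma$ and a constant strength $\lambda$. For all sufficiently large $M$, the following hold under $p_M$ for every $j$.*

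1. *The exact proxy gives $\mathrm{Rec}_j\le C(1+\lambda/\rho)/K$, where $C$ is absolute.*
2. *If $\gamma=0$, there is a linear map $T$, depending only on the features and their hierarchy, such that $c_j=Tf_j$ is a unit vector with $\langle c_j,f_j\rangle\le3/\sqrt L$. Guidance toward $c_j$ outputs class $j$ with probability at least $1-11Le^{-\lambda/\sqrt L}$.*

The proof is in Appendix A.5. In the limit of separated scales, the exact proxy needs $\lambda\gtrsim K\rho$. This is $\sqrt K$ for orthogonal features and of order $K$ for constant $\gamma>0$.

The proxy $c_j$ has ApproxErr at least $2-6/\sqrt L$, nearly that of a wrong class. Yet it succeeds at strength $O(\sqrt L\log L)$. The map $T$ enlarges the coarse components of the features, which are the ones the head can resolve at high noise.

## 6 Conclusions

In the equiangular class model, making both error terms of [1] vanish does not give recovery at the strength suggested by the tilt, unless the features are strongly correlated and the prior is favourable. We determined the best possible strength up to constants. We also showed that a deliberately distorted proxy can do far better than the exact one.

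These results do not contradict the propositions of [1], and we do not impose their Jacobian conditions. Our analysis covers the stochastic sampler (2) with an optimal head. It does not cover the deterministic discretization in Algorithm 1 of [1], or proxies updated during sampling. The priors of Theorem 4.5 have large dimension and widely separated scales. That theorem controls the class of the output and says nothing about its law within the class.

## References

[1] L. Sfountouris, G. Daras, P. Giampouras. Align & Invert: Solving inverse problems with diffusion and flow-based models via representation alignment. arXiv:2511.16870.

[2] S. Yu et al. Representation alignment for generation: Training diffusion transformers is easier than you think. arXiv:2410.06940.

[3] N. Sereyjol-Garros, E. Kirby, V. Letzelter, V. Besnier, N. Samet. REPA-G: Test-time conditioning with representation-aligned visual features. arXiv:2602.03753.

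[4] H. Chung, J. Kim, M. McCann, M. Klasky, J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. ICLR, 2023.

[5] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[6] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[7] F. Bozorgnia. Speciation in score-based diffusion as a partition problem. arXiv:2611.39479.

[8] W. Zu, S. Xie, B. Lei, L. Ma. Training-free representation guidance for diffusion models with a representation alignment projector. arXiv:2601.22468.

[9] Y. Wu, M. Chen, Z. Li, M. Wang, Y. Wei. Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. arXiv:2403.01639.

[10] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.

[11] Y. Jiao, Y. Chen, G. Li. Towards a unified framework for guided diffusion models. arXiv:2512.04985.

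[12] J. Pachebat, G. Conforti, A. Durmus, Y. Janati. Iterative tilting for diffusion fine-tuning. arXiv:2512.03234.

[13] S. Dandapanthula, N. M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884.

[14] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[15] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: A fine-grained analysis. arXiv:2602.16570.

[16] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[17] R. Aumann, M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.

[18] E. Kamenica, M. Gentzkow. Bayesian persuasion. American Economic Review, 2011.

[19] M. Kimura. On the probability of fixation of mutant genes in a population. Genetics, 1962.

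[20] M. Barlow, J. Pitman, M. Yor. On Walsh's Brownian motions. Séminaire de Probabilités XXIII, 1989.

[21] A. Wald. Sequential tests of statistical hypotheses. Annals of Mathematical Statistics, 1945.

[22] J. L. Kelly. A new interpretation of information rate. Bell System Technical Journal, 1956.

[23] N. Kazamaki. *Continuous Exponential Martingales and BMO.* Springer, 1994.

## A Appendix: Proofs

The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, except in Appendix A.2, where they may depend on the plan and on $\lambda$.

### A.1 The Lower Bounds

**The sampler is well defined.** Since $p$ has bounded support and $|m|\ge\rho$, the drift in (2) is bounded and Lipschitz in $z$. So (2) has a unique strong solution.

The function $m$ is a ratio of two solutions of $\partial_su+\frac12\Delta u=0$, and $\hat x$ is the logarithmic gradient of the denominator. Hence $\partial_sm+J\hat x+\frac12\Delta m=0$, where $J=\nabla m$. Along (2), Itô's formula gives

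$$dm=J\,(\lambda_s\nabla\Phi_c\,ds+dB_s). \tag{7}$$

Under the unguided law $Q_0$, the process $m$ is a martingale bounded by one. Its expected remaining quadratic variation after any stopping time is therefore at most one. Since $|\nabla\Phi_c|\le|c|\,\|J\|_F/\rho$, the martingale $\int\lambda_s\nabla\Phi_c\cdot dB$ is in BMO.

The stochastic exponential of a continuous BMO martingale is uniformly integrable [23, Theorem 2.3], and here its limit is positive. Thus $Q_c$ and $Q_0$ are equivalent on the whole time axis. In particular, $\hat X$ exists $Q_c$-almost surely.

**Proof of Proposition 4.2.** Put $r=|m|\in[\rho,1]$. Then

$$\nabla r=J^\top g,\qquad \nabla g=\frac{(I-gg^\top)J}{r},\qquad \Phi_{\bar c}=\frac\kappa r .$$

Under $Q_{\bar c}$, equation (7) and Itô's formula give

$$dr=\nabla r\cdot dB-\frac{\lambda_s\kappa}{r^2}|\nabla r|^2\,ds+\frac r2\|\nabla g\|_F^2\,ds .$$

Let $\psi(r)=\int_\rho^re^{-2\lambda\kappa/u}\,du\in[0,1]$, so that $\psi''=2\lambda\kappa\psi'/r^2$. The drift of $\psi(r)$ is

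$$\psi'(r)\left[\frac{(\lambda-\lambda_s)\kappa}{r^2}|\nabla r|^2+\frac r2\|\nabla g\|_F^2\right]\ge\frac\rho2e^{-2\lambda\kappa/\rho}\|\nabla g\|_F^2 .$$

Take expectations on a finite time interval and let its length grow. This gives

$$\mathbb E_{Q_{\bar c}}\int_0^\infty\|\nabla g\|_F^2\,ds\le\frac2\rho\,e^{2\lambda\kappa/\rho}. \tag{8}$$

Girsanov's theorem on finite intervals, followed by monotone convergence of relative entropy, gives

$$\mathrm{KL}(Q_{\bar c}\|Q_c)=\frac12\,\mathbb E_{Q_{\bar c}}\int_0^\infty\lambda_s^2\,|(\nabla g)^\top(c-\bar c)|^2\,ds .$$

The average of the integrand over $c$ is at most $\lambda^2v\|\nabla g\|_F^2$, so (8) proves the claim.

For several patches and $\bar c=0$, the squared norm of the average gradient is at most the average of the squared norms. Apply (8) to each patch. ∎

We will use the following consequence of the comparison between Hellinger distance and relative entropy. For any event $E$,

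$$\sqrt{Q(E)}\le\sqrt{P(E)}+\Bigl(\int(\sqrt{dP}-\sqrt{dQ})^2\Bigr)^{1/2}\le\sqrt{P(E)}+\sqrt{\mathrm{KL}(P\|Q)}. \tag{9}$$

**Proof of Theorem 4.3.** Take $c=f_j$ with $j$ uniform, and $\bar c=K^{-1}\sum_if_i$. Then $\kappa=\rho^2$. The centred features have Gram matrix $(1-\gamma)(I-\mathbf 1\mathbf 1^\top/K)$, so $v=(1-\gamma)/K$.

Compare two laws of $(j,Z)$. In the first, $Z\sim Q_{\bar c}$ independently of $j$. In the second, $Z\sim Q_{f_j}$. The output has class $j$ with probabilities $1/K$ and $\mathrm{Rec}$ respectively. Proposition 4.2 and (9) give the first claim.

Let $x=\sqrt{K\rho^3}$. If $\lambda\rho\le\eta\log(1+x)$ and $\eta\le1/2$, then

$$\frac{\lambda e^{\lambda\rho}}{\sqrt{K\rho}}=\frac{\lambda\rho\,e^{\lambda\rho}}{x}\le\eta\,\frac{\sqrt{1+x}\,\log(1+x)}{x}\le\eta .\qquad∎$$

**Proof of Corollary 4.4.** Let $j$ be the class of $x^*$. Compare the joint laws of $(y,j,Z)$ without and with guidance, counting a path with no output as a failure.

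Without guidance, the success probability is $\mathbb E\sum_j\Pr(j\mid y)^2\le p_{\max}$. Also, $Z$ is independent of $j$ given $y$, and its marginal law is $Q_0$. Orthonormality gives $\sum_j|\nabla\Phi_j|^2=\|\nabla g\|_F^2$. By Girsanov's theorem and (8) with $\bar c=0$, the relative entropy is at most

$$\frac{\lambda^2p_{\max}}2\,\mathbb E_{Q_0}\int_0^\infty\|\nabla g\|_F^2\,ds\le\lambda^2p_{\max}\sqrt K .$$

Now apply (9). ∎

### A.2 From Plans to Priors

**Proof of Lemma 3.1.**

*Step 1: reduction to a complete binary tree.* Cut the plan at a large depth, and finish each cut node with the split $\pi=\sum_i\pi_ie_i$. This reduces the probability of ending at any $e_i$ by arbitrarily little.

Next consider a split $\pi=\sum_{l=1}^n\mu_l\pi^l$. For small $\epsilon>0$, define the probability vectors

$$\nu^l=\frac{\pi-\epsilon\sum_{i\le l}\mu_i\pi^i}{1-\epsilon\sum_{i\le l}\mu_i},\qquad 0\le l\le n .$$

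Then $\nu^0=\nu^n=\pi$. Moreover, $\nu^{l-1}$ splits into $\pi^l$ and $\nu^l$, with weight $\epsilon\mu_l(1+O(\epsilon))$ on $\pi^l$. Since $G$ is continuous and $G(\pi,\pi)=1$, the walk takes this branch with probability $\epsilon\mu_lG(\pi,\pi^l)(1+o(1))$.

Repeat this cycle of $n$ binary splits. As $\epsilon\to0$, the law of the exit branch converges to that of the original split. Stop after enough cycles that an exit has occurred with probability close to one. Finish the remaining node by splitting off one class at a time.

Do this at every node. Then pad with trivial splits $\pi=\frac12\pi+\frac12\pi$ until all leaves have the same depth $d$.

*Step 2: the prior.* Index the leaves by $\omega\in\{\pm1\}^d$. Let $P(\omega)>0$ be the product of the weights along the path to $\omega$. Put this mass at $(M^{-1}\omega_1,\dots,M^{-d}\omega_d)$, and give that point the class of the leaf. Each node's vector is then the conditional class law given its prefix. In particular, the classes have equal mass.

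We show that the output law converges to the law of the walk as $M\to\infty$.

All atoms have the same norm. With $w_k=M^{-k}Z_k$, the posterior is therefore $P_w(\omega)\propto P(\omega)e^{\langle w,\omega\rangle}$. Let $\pi(w)$ be its class law, and put

$$H(w)=\log\sum_\omega P(\omega)e^{\langle w,\omega\rangle}+\lambda\Phi_c(\pi(w)).$$

Equation (2) reads $dw_k=M^{-2k}\partial_kH(w)\,ds+M^{-k}dB_k$.

The derivative $\partial_kH$ is the mean of $\omega_k$ under $P_w$, plus a combination of the covariances between $\omega_k$ and the class indicators. The coefficients are smooth in $\pi(w)$. So $\partial_kH$ is a bounded Lipschitz function of $P_w$. Since $P$ has full support, two facts follow.

- **(a)** $|\partial_kH(w)-\operatorname{sign}w_k|\le Ce^{-2|w_k|}$, uniformly in the other coordinates.
- **(b)** Suppose $\omega_lw_l\to\infty$ for $l<k$ and $w_l\to0$ for $l>k$. Then $\partial_kH(w)-U'(w_k)\to0$ uniformly in $w_k$.

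Here $U$ is determined by the split $\mu\pi^++(1-\mu)\pi^-$ at the prefix $\omega_{<k}$:

$$U(u)=\log\bigl(\mu e^u+(1-\mu)e^{-u}\bigr)+\lambda\Phi_c\bigl(q\pi^++(1-q)\pi^-\bigr),\qquad q=\frac{\mu e^u}{\mu e^u+(1-\mu)e^{-u}} .$$

*Step 3: the limit process.* Take independent Brownian motions $W^1,\dots,W^d$. Define $V^k$ and signs $\omega_k^*$ recursively. Let $dV^k=U'(V^k)\,dt+dW^k$ with $V^k(0)=0$, using the function $U$ at the prefix $\omega^*_{<k}$.

Since $U'\to\pm1$ at $\pm\infty$, the ratio $V^k(t)/t$ converges to a sign, which we call $\omega_k^*$. The process $\int_0^{V^k}e^{-2U}$ is a bounded martingale, so

$$\Pr(\omega_k^*=1\mid\omega^*_{<k})=\int_{-\infty}^0e^{-2U}\Big/\int_{-\infty}^\infty e^{-2U}.$$

Now $dq/du=2\mu(1-\mu)(\mu e^u+(1-\mu)e^{-u})^{-2}$, so this ratio equals (4). Thus $\omega^*$ has the law of the walk.

*Step 4: convergence.* For every $M$, drive (2) by $B_k(s)=M^kW^k(M^{-2k}s)$, and write $w^k(t)=w_k(M^{2k}t)$. Then $w^k$ has noise $W^k$ and drift $\partial_kH$, whose $l$-th argument is $w^l(M^{2(k-l)}t)$. We prove two claims by induction on $k$.

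1. As $M\to\infty$, $w^k\to V^k$ in probability, uniformly on bounded intervals.
2. For each $\xi'>0$ there is a $T$ such that, for all large $M$, with probability at least $1-\xi'$ we have $\omega_k^*w^k(t)\ge t/4$ for all $t\ge T$.

On a bounded interval, the arguments with $l>k$ tend to zero because the drifts are bounded. By the induction hypothesis, those with $l<k$ diverge with signs $\omega_l^*$, uniformly away from $t=0$. By (b) and boundedness, $\int_0^T|\partial_kH-U'(w^k)|\,dt\to0$ in probability. Since $U'$ is Lipschitz, Grönwall's inequality gives claim 1.

For claim 2, choose $T$ and then $M$ large. With high probability,

$$\omega_k^*w^k(T)>T/2\qquad\text{and}\qquad |W^k(t)-W^k(T)|<t/4\ \text{ for all }t\ge T .$$

By (a), the outward drift is at least $1/2$ while $|w^k|\ge T/4$. Up to the first violation of claim 2 we therefore have

$$\omega_k^*w^k(t)>\frac T2+\frac{t-T}2-\frac t4=\frac t4,$$

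so no violation occurs.

By claim 2, the output has signs $\omega^*$ with probability tending to one. A single large $M$ serves all of the finitely many proxies. ∎

### A.3 Analysis of One Stage

Use the notation (5) and the proxy $f_j$, where $j\in S$. Assume

$$\lambda\ge1,\qquad R\le\theta\sigma . \tag{10}$$

Since $R^2=\gamma+(1-\gamma)/k\ge\max\{\gamma,1/k\}$, we have $1/(4R^2)\le k'\le k/2$. Consequently every $\pi^\tau$ satisfies

$$\pi_i^\tau\le4R^2,\qquad a_i\le5R^2,\qquad R\le r\le\sqrt5R . \tag{11}$$

The last bound uses $r^2=\sum_i\pi_ia_i$. We also have $|m(u_A)-m(u_S)|\le2R$.

**Lemma A.1 (The coin).** *Let $|\delta|\le\theta\sigma$ and $\tau\pm\delta\in[0,1]$. Put $\zeta=a_jR/r^3$, evaluated at $\pi^\tau$.*

1. *The coin (6) raises an alarm with probability $\frac12-\frac{\beta\zeta}{12}+O(\theta\beta)$.*
2. *If $a_j(\pi^{\tau-\delta})\ge R^2/4$, then alarm $i\ne j$ leads to the leaf $e_i$ with probability at most $2Re^{-b/32}$.*

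*Proof.* Write $m,r,a_i$ for the values at $\pi^\tau$. Let $\nu(t)$, $t\in[0,1]$, be the segment from $\pi^\tau$ to alarm $i$. Since $|\delta|,h\le\theta\sigma$,

$$m(\nu(t))=m+thf_i+O(t\theta\sigma R). \tag{12}$$

By (11), it follows that $r(\nu(t))^2=r^2+t^2\sigma R^2+O(\theta\sigma R^2)$.

For $i\ne j$, the numerator $a_j$ changes by $O(|\delta|R^2)+th\,(\gamma-a_j(\pi^{\tau-\delta}))=O(\theta\sigma R^2)$. Expanding $a_j/r$ and using $\sigma\le\theta$ gives

$$\lambda\bigl[\Phi_j(\nu(t))-\Phi_j(\pi^\tau)\bigr]=-\tfrac12t^2\beta\zeta+O(\theta\beta).$$

Since $\zeta\le5$ and $\beta\le\theta$, formula (3) gives $G=1-\beta\zeta/3+O(\theta\beta)$ for these alarms. The same expansion without the terms in $h$ gives $G=1+O(\theta\beta)$ for the quiet child.

For alarm $j$, (12) shows that $m$ moves by $O(tR)$, so $\Phi_j$ moves by $O(t)$. Hence $G\le1+C\lambda$. This child has weight $O(R^2)$. Its contribution, with or without the factor $G$, is $O(\lambda R^2)=O(bR)=O(\theta\beta)$.

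The alarm probability is therefore

$$\frac{1-\beta\zeta/3+O(\theta\beta)}{2-\beta\zeta/3+O(\theta\beta)}=\frac12-\frac{\beta\zeta}{12}+O(\theta\beta).$$

For part 2, apply (4) on the segment $(1-q)\pi^{\tau-\delta}+qe_i$, with $\mu=h$.

- For $q\le h$, we have $a_j\ge R^2/8$ and $r\le4R$, so $\Phi_j\ge R/32$.
- For $q\ge1/2$, we have $a_j\le5R^2$ and $r\ge1/2$. So $\Phi_j\le10R^2\le R/64$, provided $\theta^2\le1/640$.

The ratio in (4) is thus at most $2he^{-\lambda R/32}$. ∎

Fix $\theta$ so small that the error in part 1 is at most $10^{-4}\beta$. Two consequences follow.

*The bias.* If $\tau\le3/4$ or $j\in A$, then $a_j\ge R^2/4$, so $\zeta\ge1/45$. The quiet outcome then has probability at least $\frac12+\beta/600$.

*The verdict.* At $\tau=1/2$, the quantity $\zeta$ takes one value for $j\in A$ and a smaller one for $j\in S\setminus A$. They differ by

$$\frac{1-\gamma}{2k'}\cdot\frac R{r^3}\ge\frac1{23}.$$

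A block declares "in" if its alarm frequency is below the midpoint of the two values of $\frac12-\beta\zeta/12$. The true alarm probability lies at least $\beta/600$ from this midpoint, on the correct side. By Chebyshev's inequality, a block of independent tosses errs with probability at most $1/4$.

**Lemma A.2 (One stage).** *Assume (10), and let $j\in S$ and $\xi\le1/2$. The $f_j$-walk through Algorithm 1 ends at $e_j$, or at $u_A$ with $j\in A$, except with probability at most*

$$2\xi+C\log(1/\xi)\,\frac{kR}{\lambda^2}\,e^{-\lambda R/64}.$$

*Proof.* Define an *ideal run* in which every alarm returns to $\pi^{\tau-\delta}$. Stop this run if it accepts a set not containing $j$. The actual walk can be coupled to follow the ideal run until an alarm leads to a leaf.

Every coin in the ideal run satisfies the hypothesis of Lemma A.1(2). So the failure probability is at most the probability of a wrong acceptance, plus $2Re^{-b/32}$ times the expected number of coins. Put $n=k/k'\le4kR^2$ and $N=\lceil\log_3(n/\xi)\rceil$.

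*Draws.* Along the segments in step 1, $r$ does not depend on $A$, and $a_j$ is larger when $j\in A$. By (3), each draw contains $j$ with probability at least $1/n$.

*Tests.* The counter is a random walk that steps in the correct direction with probability at least $3/4$. The gambler's ruin formulas give the following.

- If $j\in A$, the test accepts with probability at least $2/3$, and uses at most $2N$ blocks in expectation.
- If $j\notin A$, it accepts with probability at most $3^{-N}$, and uses at most $2$ blocks in expectation.

The expected number of draws is therefore at most $3n/2$, and the expected number that contain $j$ is at most $3/2$. A wrong acceptance has probability at most $(3n/2)3^{-N}\le2\xi$. The tests use $O((n+N)\beta^{-2})$ coins in expectation.

*Steering.* The distance $\Delta$ starts at $1/2$ and stays in $[0,3/4)$. For a given toss, put $\epsilon'=|\delta|/(3/4-\Delta)\le\epsilon$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the expected increase of $\log(3/4-\Delta)$ is at least

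$$\frac{\beta\epsilon'}{300}-\epsilon'^2\ge\frac{\beta\epsilon'}{600}.$$

The total increase never exceeds $\log3$. So the expected number of tosses with $\epsilon'=\epsilon$ is $O(1/(\beta\epsilon))$. Every other toss has $|\delta|=\Delta$ and reaches the goal with probability at least $1/2$. There are at most two of those in expectation.

*Total.* By (5), both $\beta^{-2}$ and $1/(\beta\epsilon)$ are $O((1+b)^3/b^2)$. The expected number of coins in the stage is therefore

$$O\bigl(kR^2\log(1/\xi)\,(1+b)^3/b^2\bigr).$$

In particular, the ideal run ends almost surely. Multiply by $2Re^{-b/32}$, and use $(1+b)^3\le Ce^{b/64}$ and $b=\lambda R$. ∎

### A.4 The Matching Construction

The last ingredient is the *star* split $u_S=k^{-1}\sum_{i\in S}e_i$.

**Lemma A.3 (The star).** *Let $j\in S$, $k\ge2$ and $R=r(u_S)$. The $f_j$-walk on the star misses $e_j$ with probability at most $10ke^{-\lambda R/15}$. If $R^2\le1/2$, this probability is also at most $6kR/\lambda+ke^{-\lambda/6}$.*

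*Proof.* At $u_S$ we have $a_j=R^2$ and $\Phi_j=R\le\sqrt3/2$. Write $G_i=G(u_S,e_i)$.

On the segment to $e_i$ with $i\ne j$, we have $a_j\le R^2$ and $r\ge\max\{R,t\}$. Thus $\Phi_j\le R$ throughout, and $\Phi_j\le0.963R$ for $t\ge0.9$. It follows that

$$G_i\le\min\{1,\,10e^{-\lambda R/15}\}.$$

On the segment to $e_j$, the cotangent of the angle between $m$ and $f_j$ is

$$z(t)=\frac{R}{\sqrt{1-R^2}}+\frac{t}{(1-t)R\sqrt{1-R^2}}\ge z(0)+\frac tR ,$$

and $\Phi_j=z/\sqrt{1+z^2}$. Hence $G_j\ge1$.

If $R^2\le1/2$, then $z(0)\le1$. The function $z/\sqrt{1+z^2}$ has derivative at least $1/12$ on $[0,2]$, so $\Phi_j-R\ge\min\{t/R,1\}/12$. This gives $1/G_j\le6R/\lambda+e^{-\lambda/6}$.

The probability of missing $e_j$ is at most $k\max_{i\ne j}G_i/G_j$, which yields both bounds. ∎

**Proof of Theorem 4.5.** By Lemma 3.1, after halving $\eta$ it suffices to find a plan on which every $f_j$-walk fails with probability at most $\eta$. Put $x=\sqrt{K\rho^3}\ge K^{-1/4}$. The hypothesis says that $\lambda\rho\ge C_\eta\log(1+x)$. We take $C_\eta\ge128$, and choose a large $K_0$ below, depending only on $\eta$.

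*Case 1: $\lambda\rho\ge15\log(10K/\eta)$.* A star at the root suffices, by Lemma A.3. For large enough $C_\eta$, this case includes all $K<K_0$. It also includes all $\rho\ge K^{-1/4}$, since then $x\ge K^{1/8}$.

*Case 2: $K\ge K_0$, $\rho<K^{-1/4}$ and $\lambda\rho<15\log(10K/\eta)$.* We have $\log(1+x)\ge\frac12\min\{x,1\}$, so $\lambda\ge\frac12C_\eta\min\{\sqrt{K\rho},1/\rho\}$. Since $K\rho^2\ge1$, this implies

$$\lambda\ge K^{1/4},\qquad \rho\lambda^2\ge C_\eta^2/4. \tag{13}$$

Run stages $\ell=0,1,\dots$ of Algorithm 1 with tolerances $\xi_\ell=\eta2^{-\ell}/16$. Stage $0$ starts from all $K$ classes, and each later stage starts from the set just accepted. Let $k_\ell$ and $R_\ell$ be the parameters of stage $\ell$. At the first $\ell\ge1$ with $\lambda R_\ell\ge60/\eta$, use a star instead and stop.

We check (10), which requires $R_\ell(1+\lambda R_\ell)\le\theta^2$.

- In stage $0$, we have $R_0=\rho<K^{-1/4}$ and $\lambda R_0<15\log(10K/\eta)$.
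- In later stages, $\lambda R_\ell<60/\eta$, and so $R_\ell\le60K^{-1/4}/\eta$ by (13).

Thus (10) holds in all stages once $K_0$ is large.

From $2R^2\le1/k'\le4R^2$ and $\gamma\le R^2$, we obtain

$$2R_\ell^2\le R_{\ell+1}^2\le5R_\ell^2,\qquad k_{\ell+1}R_{\ell+1}^2\le5/2 .$$

In particular, there are finitely many stages, and $R^2\le1/2$ at the final star.

We now add the failure probabilities in Lemma A.2. The terms $2\xi_\ell$ sum to at most $\eta/4$. For stage $0$,

$$\frac{K\rho}{\lambda^2}e^{-\lambda\rho/64}=\frac{x^2e^{-\lambda\rho/64}}{(\lambda\rho)^2}\le\frac1{C_\eta^2}\left(\frac{x}{(1+x)\log(1+x)}\right)^2\le\frac1{C_\eta^2}.$$

For $\ell\ge1$, (13) gives

$$\frac{k_\ell R_\ell}{\lambda^2}\le\frac{5}{2R_\ell\lambda^2}\le\frac{10\cdot2^{-\ell/2}}{C_\eta^2}.$$

The remaining terms of Lemma A.2 therefore sum to $O(\log(2/\eta)/C_\eta^2)$. This is at most $\eta/4$ for large $C_\eta$.

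By Lemma A.3, the final star fails with probability at most $15/(\lambda R)+Ke^{-\lambda/6}$. By the stopping rule and (13), this is at most $\eta/2$ once $K_0$ is large. The total is at most $\eta$, for every $j$. ∎

### A.5 The Hierarchical Example

**Proof of Proposition 5.1.** By Steps 2–4 of Appendix A.2, as $M\to\infty$ the sampler converges to the walk on the plan that repeatedly halves the set of classes. We bound that walk. The slack in the stated constants absorbs the error for large $M$.

Let $S_0\supset S_1\supset\dots\supset S_L=\{j\}$ be the sets on the path to $j$. At level $\ell$, put $k=|S_{\ell-1}|$ and

$$\pi(q)=q\,u_{S_\ell}+(1-q)\,u_{S_{\ell-1}\setminus S_\ell}.$$

*Part 1.* The norm $r(\pi(q))$ is symmetric about $q=1/2$. Hence

$$|\Phi_j(\pi(q))-\Phi_j(\pi(1-q))|\le\frac2{k\rho}.$$

By (4), the walk takes the correct half with probability at most $\frac12e^{4\lambda/(k\rho)}$. Multiply over the levels with $k>\max\{1,\lambda/\rho\}$. The exponents sum to at most $8$, so the success probability is at most $e^8\max\{1,\lambda/\rho\}/K$.

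*Part 2.* Identify $f_i$ with the $i$-th standard basis vector. Define

$$\chi_\ell=\frac{\mathbf 1_{S_\ell}-\mathbf 1_{S_{\ell-1}\setminus S_\ell}}{\sqrt{|S_{\ell-1}|}},\qquad c_j=\frac1{\sqrt L}\sum_{\ell=1}^L\chi_\ell .$$

The $\chi_\ell$ are orthonormal Haar vectors, so $|c_j|=1$. Also,

$$\langle c_j,f_j\rangle=\frac1{\sqrt L}\sum_{i=1}^L2^{-i/2}\le\frac3{\sqrt L}.$$

Let $T$ annihilate constant vectors and multiply each Haar vector of support size $k$ by $\sqrt{k/L}$. Then $c_j=Tf_j$.

At level $\ell$, the finer Haar vectors are orthogonal to $\pi(q)$, and the coarser ones are constant on its support. With $w=2q-1$, this gives $\Phi_{c_j}(\pi(q))=\varphi(w)/\sqrt L$, where

$$\varphi(w)=\frac{w+\kappa_\ell}{\sqrt{1+w^2}},\qquad \kappa_\ell=\sum_{i=1}^{\ell-1}2^{-i/2}<2.5 .$$

On $[0,1]$ we have $\varphi\ge\kappa_\ell/\sqrt2$. On $[-1,-0.9]$ we have

$$\varphi\le\frac{\kappa_\ell-0.9}{\sqrt{1.81}}\le\frac{\kappa_\ell}{\sqrt2}-\frac12 .$$

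By (4), the probability of taking the wrong half is

$$\frac{\int_0^1e^{-2\lambda\varphi/\sqrt L}\,dw}{\int_{-1}^1e^{-2\lambda\varphi/\sqrt L}\,dw}\le10e^{-\lambda/\sqrt L}.$$

A union bound over the $L$ levels completes the proof. ∎
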